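# Inertial Bregman Proximal Gradient with Nearly Euclidean Kernels: The 3/2 Barrier for Predetermined Nonnegative Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much inertia can accelerate the Bregman proximal gradient method on convex problems when, as in Godeme's IBPG, the gradient is evaluated at the center of the proximal step. The Hessian of the kernel lies between $(1-\varepsilon)\mathrm{Id}$ and $(1+\varepsilon)\mathrm{Id}$, so triangle scaling holds with exponent 2 and gain close to one. The parameters are fixed in advance: step sizes are at most $1/L$, and past displacements receive nonnegative weights with sum at most one. For $\varepsilon=0$ this class contains FISTA and has rate $N^{-2}$. For every $\varepsilon\in\,]0,1/2]$, we prove that the worst-case error of the last iterate, over all such kernels and all dimensions, is $\Omega(N^{-3/2})$. If only a bounded number of recent displacements is used, it is $\Omega(N^{-1})$, so inertia gains at most a constant factor. For $\varepsilon\le 1/6$ we construct a method in the class, a fractional power of Nesterov's momentum, with rate $O(N^{-3/2+3\varepsilon})$. Thus the optimal exponent tends to $3/2$ as $\varepsilon\downarrow0$, although it equals $2$ at $\varepsilon=0$.

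## 1 Introduction

### 1.1 Problem statement

Consider the problem
$$\min_{x\in\mathbb R^n}\ \Phi(x):=F(x)+G(x)\tag{$\mathcal P$}$$
together with a kernel $\psi$. Given $\varepsilon\in[0,1/2]$ and $L>0$, we assume the following.

**Premise A.**

- (A.1) $F:\mathbb R^n\to\mathbb R$ is convex and $C^1$, $G$ is proper, closed and convex, and $\Phi$ has a minimizer.
- (A.2) $\psi\in C^2(\mathbb R^n)$ and $(1-\varepsilon)\mathrm{Id}\preceq\nabla^2\psi\preceq(1+\varepsilon)\mathrm{Id}$.
- (A.3) $F$ is $L$-smooth relative to $\psi$, that is, $L\psi-F$ is convex.

Godeme [8] studies an Inertial Bregman Proximal Gradient method (IBPG) under the triangle scaling property (TSP). This is the property from which Hanzely, Richtárik and Xiao [9] derive acceleration. The two methods differ in the center of the proximal step. In [9] the center is an auxiliary point, whereas in IBPG it is the point at which the gradient is evaluated.

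Eliminating the auxiliary variable of IBPG shows that its inertial point is
$$x_k-(1-a_k)(1-a_{k-1})(x_k-x_{k-1}).$$
For $a_k\in\,]0,1]$, as in [8], this point lies between $x_{k-1}$ and $x_k$, and no acceleration occurs (Remark 3.2). If the $a_k$ may alternate around $1$, the same recursion produces any sequence of positive momentum coefficients, including that of FISTA [4]. We ask whether TSP can then yield acceleration. We also allow the method to use all earlier displacements.

> **Algorithm 1 (Multi-step IBPG).** Choose $x_0\in\mathbb R^n$. For $k=1,2,\dots$ set
> $$y_k=x_{k-1}+\sum_{j=1}^{k-1}\beta_{kj}(x_j-x_{j-1}),\tag{1}$$
> $$x_k=(\nabla\psi+\gamma_k\partial G)^{-1}\big(\nabla\psi(y_k)-\gamma_k\nabla F(y_k)\big).\tag{2}$$

### 1.2 Prior work

**Inertial Bregman methods.** Without inertia, the rate is $O(N^{-1})$ [3]. Extrapolated variants are analyzed in [8, 18, 23], mainly for convergence on nonconvex problems. Multi-step inertia in the Euclidean case is studied in [14]. Methods that separate the proximal center from the gradient point have rate $O(N^{-2})$ under Premise A [2, 9, 20].

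**Lower bounds.** Dragomir, Taylor, d'Aspremont and Bolte [6] prove an $\Omega(N^{-1})$ bound for Bregman first-order methods when the kernel is unrestricted. Aguirre and Ostrovskii [1] rule out acceleration for the entropy on the simplex. No such oracle bound can hold under Premise A, where $O(N^{-2})$ is attainable. Our bounds instead concern a class of algorithms with predetermined parameters. Ma and Chen [17] and Jeong and Hong [10] use this model for Euclidean gradient descent without momentum. We borrow two standard devices: one new coordinate per iteration [19], and Huber functions [7].

**Inexact gradients.** A nearly Euclidean kernel acts on a step like a small relative error. The sensitivity of acceleration to errors is well known [5]. For relative errors, the accelerated guarantees of [12, 21] require an error level that decreases with the target accuracy or the condition number. Here $\varepsilon$ is fixed. Moreover, in the lower bounds all the errors must come from a single kernel.

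**Fractional powers.** Our method uses the classical Grünwald–Letnikov coefficients (see [16]). Fractional dynamics for convex minimization were considered in continuous time in [15]. Our analysis compares each iterate with later ones, in the manner of the noncausal multipliers of Zames and Falb [22]; see [13] for multipliers in optimization. Its key tool is an inequality of Kato [11].

### 1.3 Contributions

All results concern the last iterate and predetermined parameters with $\beta_{kj}\ge0$, $\sum_j\beta_{kj}\le1$ and $0<\gamma_k\le1/L$.

**A barrier at exponent 3/2.** Every such schedule has worst-case error $\Omega(\varepsilon^2N^{-3/2})$, even when $G\equiv0$.

**No acceleration with bounded memory.** If only the last $s$ displacements are used, the error is $\Omega(\varepsilon^4/(sN))$. For fixed $\varepsilon>0$ and $s$, this matches the method without inertia.

**A nearly matching method.** For $0<\varepsilon\le1/6$, an explicit schedule independent of $N$ has error $O(\varepsilon^{-5/2}N^{-3/2+3\varepsilon})$. To our knowledge, no rate $O(N^{-p})$ with $p>1$ was known for (1)–(2) on this class of kernels.

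The resulting optimal exponents are as follows.

| Method | $\varepsilon=0$ | $0<\varepsilon\le1/6$ |
|---|---|---|
| Algorithm 1, bounded memory | $2$ | $1$ |
| Algorithm 1, unbounded memory | $2$ | in $[\frac32-3\varepsilon,\ \frac32]$ |
| Separate proximal center (known) | $2$ | $2$ |

### 1.4 Paper organization

Section 2 fixes the definitions. Section 3 states the lower bounds, and Section 4 presents the fractional method. Appendix A collects three tools, and Appendices B and C contain the proofs.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max(t,0)$, and $(t)_i=t(t+1)\cdots(t+i-1)$. The Bregman divergence is $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. Products of scalar sequences, and inequalities between them, are entrywise.

### 2.2 General definitions

**Definition 2.1 (Schedule).** A schedule $\mathcal S$ is a choice of the numbers $\beta_{kj}$ and $L\gamma_k$, made before the instance is chosen. It is *admissible* if, for all $k$ and $j$,
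$$\beta_{kj}\ge0,\qquad\sum_j\beta_{kj}\le1,\qquad0<L\gamma_k\le1 .$$
It has *memory* $s\ge1$ if $\beta_{kj}=0$ whenever $k-j>s$.

**Definition 2.2 (Worst-case error).** Set
$$\mathcal E_N(\mathcal S,\varepsilon)=\sup\frac{\Phi(x_N)-\min\Phi}{L\operatorname{dist}(x_0,\operatorname{Argmin}\Phi)^2}.$$
The supremum is over all dimensions, all $(F,G,\psi)$ satisfying Premise A, and all $x_0\notin\operatorname{Argmin}\Phi$. By scaling, it does not depend on $L$.

The *optimal exponent* $p(\varepsilon)$ is the supremum of those $p$ for which $\inf_{\mathcal S}\mathcal E_N(\mathcal S,\varepsilon)=O(N^{-p})$. The infimum is over admissible schedules, which may depend on $N$ and $\varepsilon$. Restricting it to memory $s$ defines $p_s(\varepsilon)$.

**Remark 2.3 (Triangle scaling).** For $a\in[0,1]$, (A.2) implies
$$D_\psi\big((1-a)x+ay,\ (1-a)x+az\big)\le\frac{1+\varepsilon}{1-\varepsilon}\,a^2D_\psi(y,z).$$
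This is TSP with exponent $2$ and gain $\frac{1+\varepsilon}{1-\varepsilon}$. Such kernels are among the examples in [8, Appendix A].

## 3 Lower Bound Analysis

**Theorem 3.1 (Lower bounds).** There is an absolute constant $c>0$ such that the following holds for all $\varepsilon\in\,]0,1/2]$, all $N\ge1$ and every admissible schedule $\mathcal S$.

(i) Even on instances with $G\equiv0$,
$$\mathcal E_N(\mathcal S,\varepsilon)\ge\frac{c\,\varepsilon^2}{N^{3/2}}.$$

(ii) If $\mathcal S$ has memory $s$, then
$$\mathcal E_N(\mathcal S,\varepsilon)\ge\frac{c\,\varepsilon^4}{sN}.$$
If also $L\gamma_k\ge\underline\gamma>0$ for all $k$, then instances with $G\equiv0$ give the lower bound $c\,\underline\gamma^2\varepsilon^4/(sN)$.

The proof is in Appendix B. Its idea is that momentum carries a new coordinate past a wall at each iteration. The overshoot separates $y_k$ from every other point of the trajectory, which leaves room to perturb the kernel near $y_k$. The perturbation pushes the coordinates that will reach their walls later, and so makes their overshoots larger.

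**Remark 3.2.**

- The instances have dimension at most $2N+2$ and are semi-algebraic. The gradient of $F$ is Lipschitz, and $G$ is zero or the indicator of a polyhedron. Hence adding the Kurdyka–Łojasiewicz and partial smoothness assumptions of [8] does not improve the bounds.
- For the FISTA schedule $\beta_{k,k-1}=\frac{k-2}{k+1}$, $\gamma_k=1/L$, the quantity $H$ of Appendix B lies in $[N^2/8,N^2]$. Inequality (8) then shows that $\mathcal E_N$ grows exponentially in $N$ for every fixed $\varepsilon>0$.
- The original IBPG, with $a_k\in\,]0,1]$, is already limited by the classical Huber example. Take $\psi(t)=t^2/2$, $L=1$, $G\equiv0$, $x_0=0$ and $F(t)=-t+\frac14(t-2N)_+^2$. Each inertial point lies between the two preceding iterates, so $x_N\le N$. The normalized error is at least $1/(4N+4)$.

## 4 Acceleration by Fractional Inertia

### 4.1 Convergence analysis

For $0<\nu\le1$, define $c_i$ by $(1-z)^\nu=1-\sum_{i\ge1}c_iz^i$. Equivalently, $c_1=\nu$ and $c_{i+1}=c_i\frac{i-\nu}{i+1}$. These numbers are nonnegative and nonincreasing, and they sum to one. Therefore the following schedule is admissible.

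> **Algorithm 2 (Fractional IBPG).** Given $\varepsilon\in\,]0,1/6]$, put $\nu=\frac12-2\varepsilon$ and $m=6/\varepsilon$. Run Algorithm 1 with
> $$\gamma_k=\frac{\varepsilon}{4L},\qquad\beta_{kj}=c_{k-j}\prod_{l=j}^{k-1}\frac{l-1}{l-1+m}.$$

With $\nu=1$ and $m=3$, the same formula for $\beta_{kj}$ gives the FISTA momentum.

**Theorem 4.1 (Accelerated rate).** Let Premise A hold with $0<\varepsilon\le1/6$. For every minimizer $x^\star$ and every $N\ge1$, Algorithm 2 satisfies
$$\Phi(x_N)-\Phi(x^\star)\le\frac{38}{\varepsilon^{5/2}}\,\frac{L\|x_0-x^\star\|^2}{N^{3/2-3\varepsilon}}.$$

The proof is in Appendix C. The exponent is $1+\nu-\varepsilon$, and Kato's inequality gives a positive margin only for $\nu<1/2$. This is how $3/2$ enters the upper bound.

**Corollary 4.2 (Optimal exponents).** For every $s\ge1$ and $0<\varepsilon\le1/6$,
$$p_s(0)=p(0)=2,\qquad p_s(\varepsilon)=1,\qquad\tfrac32-3\varepsilon\le p(\varepsilon)\le\tfrac32 .$$

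*Proof.* At $\varepsilon=0$, combine the rate of FISTA [4, 20] with the classical lower bound [19, Theorem 2.1.7]. The schedule $\beta=0$, $\gamma_k=1/L$ has rate $O(N^{-1})$ [3]. The other claims follow from Theorems 3.1 and 4.1. ∎

**Remark 4.3.** For $\varepsilon=1/\log N$ and large $N$, the two theorems show that the best worst-case error is $N^{-3/2}$ up to powers of $\log N$.

### 4.2 Challenges beyond predetermined schedules

For fixed $\varepsilon$, we determine $p(\varepsilon)$ only to within $3\varepsilon$. The hard instance, including its kernel, depends on $N$ and on the schedule, so Theorem 3.1 gives no bound for a prescribed kernel such as the quartic one. It also does not cover weights of mixed sign, weights with sum above one, steps above $1/L$, or parameters chosen adaptively.

## Appendix A. Toolbox

**Lemma A.1 (One step).** Under Premise A, put $u_k=y_k-x_k$ and $g_k=\nabla\psi(y_k)-\nabla\psi(x_k)$. Then $\|g_k-u_k\|\le\varepsilon\|u_k\|$, and for all $x\in\operatorname{dom}G$,
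$$\gamma_k\big(\Phi(x_k)-\Phi(x)\big)\le\langle g_k,x_k-x\rangle+\gamma_kL\|u_k\|^2.\tag{3}$$

*Proof.* The first claim holds because $\nabla\psi-\mathrm{Id}$ is $\varepsilon$-Lipschitz. By (2), $g_k-\gamma_k\nabla F(y_k)\in\gamma_k\partial G(x_k)$. Convexity and relative smoothness give
$$F(x_k)-F(x)\le\langle\nabla F(y_k),x_k-x\rangle+LD_\psi(x_k,y_k).$$
Multiply by $\gamma_k$, add the subgradient inequality for $\gamma_kG$, and use $D_\psi(x_k,y_k)\le\|u_k\|^2$. ∎

Fix $N$ and an admissible schedule. Let $B=(\beta_{kj})$, a strictly lower triangular $N\times N$ matrix, and set $K=(\mathrm{Id}-B)^{-1}=\sum_iB^i$. The matrix $K$ is nonnegative and lower triangular, with unit diagonal.

The *motion with input* $a\in\mathbb R^N$ is the scalar sequence defined by $x_0=0$, formula (1), and $x_k=y_k+a_k$.

**Lemma A.2 (Motions).** The motion with input $a$ satisfies
$$x_k-x_{k-1}=(Ka)_k,\qquad y_k-x_{k-1}=\sum_{j<k}K_{kj}a_j.$$
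In particular, if $a\ge0$ then $0=x_0\le y_1\le x_1\le\dots\le y_N\le x_N$.

*Proof.* The increments $v_k=x_k-x_{k-1}$ solve $v=Bv+a$. ∎

The next lemma is a finite-dimensional case of [11, Theorem 1.1]. We include Kato's argument for completeness.

**Lemma A.3 (Kato's inequality).** Let $S$ be an operator on a finite-dimensional Hilbert space, with $\|S\|<1$ and adjoint $S^\dagger$. Let $0<\nu<1/2$ and $Q=(\mathrm{Id}-S)^\nu$, defined by the binomial series. Then for every $v$,
$$2\operatorname{Re}\langle Qv,Q^\dagger v\rangle\ge\cos(\pi\nu)\big(\|Qv\|^2+\|Q^\dagger v\|^2\big).$$

*Proof.* Complexify the space and put $M=\mathrm{Id}-S$. For $r\in[0,1]$ the binomial series gives $\|\mathrm{Id}-M^r\|\le\|S\|<1$. Hence $\operatorname{Re}\langle M^rv,v\rangle>0$ for $v\ne0$. Taking inverses extends this to $r\in[-1,1]$.

For complex $z$ put $J_\pm(z)=M^z\pm(M^\dagger)^z$. The adjoint of $(M^\dagger)^z$ is $M^{\bar z}$. So, on the strip $|\operatorname{Re}z|<1/2$ and for $v\neq0$,
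$$\|J_+(z)v\|^2-\|J_-(z)v\|^2=4\operatorname{Re}\langle M^{2\operatorname{Re}z}v,v\rangle>0 .$$
Thus $J_+$ is invertible on the strip. There $J_-J_+^{-1}$ is holomorphic, has norm at most one, and vanishes at $0$. The map $z\mapsto\tan(\pi z/2)$ sends the strip conformally onto the unit disc, so the Schwarz lemma gives
$$\|(Q-Q^\dagger)v\|\le\tan(\pi\nu/2)\,\|(Q+Q^\dagger)v\|.$$
Squaring and rearranging proves the claim. ∎

## Appendix B. Proof of the Lower Bounds

Take $L=1$ and write $\mathcal E_N=\mathcal E_N(\mathcal S,\varepsilon)$. Put
$$\eta=\frac{\varepsilon}{120},\qquad V=K\gamma,\qquad H=\sum_{k=1}^NV_k .$$

**Lemma B.1.** An instance with $G\equiv0$ gives $\mathcal E_N\ge1/(4H+4)$.

*Proof.* Take $\psi(t)=t^2/2$, $F(t)=-t+\frac14(t-2H)_+^2$ and $x_0=0$. The iterates form the motion with input $\gamma$, which stays in $[0,H]$ and ends at $H$. The minimizer is $2H+2$, and the final gap is $H+1$. ∎

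If $H<4N$, this gives $\mathcal E_N\ge1/(20N)$, which implies all claims of Theorem 3.1. **From now on we assume $H\ge4N$.** Define
$$\rho_k=\begin{cases}\gamma_k&\text{if }V_k-\gamma_k\ge1,\\0&\text{otherwise,}\end{cases}\qquad W=K\rho .$$

**Lemma B.2.** We have $\sum_kW_k\ge H/2$ and $W^2\le2K(\rho W)$.

*Proof.* We show by induction that $V_k-W_k\le2$. If $V_k-\gamma_k<1$, then $V_k<2$. Otherwise $\rho_k=\gamma_k$, and $V_k-W_k=\sum_j\beta_{kj}(V_j-W_j)\le2$. Therefore $\sum_kW_k\ge H-2N\ge H/2$.

Next, $W=\rho+BW$ and the rows of $B$ sum to at most one. By Cauchy–Schwarz,
$$W^2\le2\rho W+(BW)^2\le2\rho W+B(W^2).$$
So $(\mathrm{Id}-B)W^2\le2\rho W$. Apply the nonnegative matrix $K$. ∎

### B.1 The hard instance

Fix an integer $T\ge1$ and put $\lambda=\eta/\sqrt T$. The construction has a *smooth* variant, in which $\chi_k=\gamma_k/2$, and a *constrained* variant, in which $\chi_k=1$. Define recursively, with all indices in $\{1,\dots,N\}$,
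$$\delta_k=\lambda\sum_{k-T\le j<k}K_{kj}r_j,\qquad r_k=\rho_k+\chi_k\delta_k,\tag{4}$$
and set $\Delta=\eta\sum_k(Kr)_k$.

**Proposition B.3.** In either variant, $\mathcal E_N\ge\Delta^2/(12H^3)$. In the smooth variant the instance has $G\equiv0$.

*Proof.* **Step 1: the objective.** We use coordinates
$$(t,\ \xi_1,\dots,\xi_N,\ \xi_1',\dots,\xi_N',\ \zeta)\in\mathbb R^{2N+2}$$
and start at $x_0=0$. Let $a^{(k)}_j=\lambda r_j$ for $k-T\le j<k$, and $a^{(k)}_j=0$ otherwise. Let $\theta_k\ge0$ be the position at time $k-1$ of the motion with input $a^{(k)}$. This will be the wall for $\xi_k$.

Put $w=\Delta/(2H)$ and
$$h(\zeta)=\max_{0\le\sigma\le w}(\sigma\zeta-\sigma^2),\qquad F_0=-t+\tfrac14(t-H)_+^2+h(\zeta).$$
The two variants are:

- smooth: $F=F_0+\frac14\sum_k(\xi_k-\theta_k)_+^2$ and $G\equiv0$;
- constrained: $F=F_0$, and $G$ is the indicator of $\{\xi_k\le\theta_k\text{ for all }k\}$.

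In both cases $F$ is convex and $\nabla F$ is $\frac12$-Lipschitz. The function $\Phi$ is separable, and its minimizer nearest to $x_0$ is $(H+2,0,\dots,0)$.

**Step 2: a perturbed Euclidean trajectory.** Let $e_j$ be the vector with entry $a^{(k)}_j$ in both coordinates $\xi_k$ and $\xi'_k$ for each $k$, entry $\eta r_j$ in $\zeta$, and entry $0$ in $t$. At most $T$ indices $k$ contribute, so
$$\|e_j\|\le\sqrt3\,\eta r_j.\tag{5}$$
Define $y_k$ by (1) and
$$x_k=(\mathrm{Id}+\gamma_k\partial G)^{-1}\big(y_k+e_k-\gamma_k\nabla F(y_k)\big).\tag{6}$$
The coordinates evolve separately, and Lemma A.2 gives the following.

(a) The coordinate $t$ is the motion with input $\gamma$, since that motion stays in $[0,H]$.

(b) The coordinate $\xi_k'$ is the motion with input $a^{(k)}$. It is at most $\theta_k$ at all points preceding $y_k$, and it equals $\theta_k+\delta_k$ at $y_k$. Hence $\xi_k$ agrees with $\xi'_k$ up to and including $y_k$.

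(c) The difference $\xi_k'-\xi_k$ is a motion with nonnegative input, because the wall can only decrease $\xi_k$. This input vanishes before step $k$ and equals $\chi_k\delta_k$ at step $k$.

(d) The coordinate $\zeta$ is a motion with input at least $\eta r-w\gamma$, because $0\le h'\le w$. Its final value is therefore at least $\Delta-wH=\Delta/2$.

**Step 3: each $y_k$ is isolated.** Let $z$ be any of the points $x_0,\dots,x_N$, or any $y_j$ with $j\ne k$. By (a),
$$\|z-y_k\|\ge\min(V_k-\gamma_k,\gamma_k)\ge\rho_k.$$
If $z$ precedes $y_k$, then (b) gives $\|z-y_k\|\ge\delta_k\ge\chi_k\delta_k$. If $z$ follows $y_k$, then (c) gives $\|z-y_k\|\ge\chi_k\delta_k/\sqrt2$. In all cases,
$$\|z-y_k\|\ge\max\big(\rho_k,\ \chi_k\delta_k/2\big)\ge r_k/3.\tag{7}$$

**Step 4: the kernel.** Put $R_k=r_k/6$ and $\phi(z)=(1-\|z\|^2)_+^3$. Define
$$\psi(x)=\tfrac12\|x\|^2+\sum_{k:\,r_k>0}\langle e_k,x-y_k\rangle\,\phi\Big(\frac{x-y_k}{R_k}\Big).$$
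By (7), the open balls $B(y_k,R_k)$ are disjoint, and each contains no trajectory point other than its center.

The function $\phi$ is $C^2$ and satisfies $\|\nabla\phi\|\le2$. On the unit ball,
$$\nabla^2\phi(z)=24(1-\|z\|^2)zz^\top-6(1-\|z\|^2)^2\,\mathrm{Id}.$$
This is a difference of two positive semidefinite matrices of norm at most $6$, so $\|\nabla^2\phi\|\le6$. By (5), the Hessian of the $k$-th summand has norm at most
$$(2\cdot2+6)\|e_k\|/R_k\le60\sqrt3\,\eta\le\varepsilon .$$
Thus (A.2) holds. Since $1-\varepsilon\ge\frac12$, so does (A.3).

For every $k$ we have $\nabla\psi(x_k)=x_k$ and $\nabla\psi(y_k)=y_k+e_k$. This includes the case $r_k=0$, where $e_k=0$. Hence (6) coincides with (2), and the trajectory of Step 2 is exactly that of Algorithm 1.

**Step 5: the error.** By separability, (d) and $H\ge4$,
$$\Phi(x_N)-\min\Phi\ge\frac{w\Delta}2-w^2=\frac{\Delta^2}{4H}\Big(1-\frac1H\Big)\ge\frac{3\Delta^2}{16H}.$$
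The initial distance is $H+2\le3H/2$, and the claim follows. ∎

### B.2 Proof of Theorem 3.1(i)

Use the smooth variant with $T=N$. Since $r\ge\rho$, (4) gives $\delta\ge\lambda(W-\rho)$. Since $\rho\le\gamma\le1$ and $\lambda\le1$,
$$r\ge\rho+\tfrac\lambda2\rho(W-\rho)\ge\tfrac\lambda2\rho W .$$
Lemma B.2 and Cauchy–Schwarz give
$$\Delta\ge\frac{\eta\lambda}4\sum_kW_k^2\ge\frac{\eta^2H^2}{16N^{3/2}}.$$
By Lemma B.1 and Proposition B.3,
$$\mathcal E_N\ge\max\Big(\frac1{5H},\ \frac{\eta^4H}{3072N^3}\Big)\ge\frac{\eta^2}{124\,N^{3/2}},$$
where the last step bounds the maximum below by the geometric mean. ∎

### B.3 Proof of Theorem 3.1(ii)

For the first claim, use the constrained variant and put $\chi=1$. For the second, use the smooth variant and put $\chi=\underline\gamma/2$. In both cases $\chi_k\ge\chi$. Choose
$$\ell=\Big\lceil\frac{8s}{\chi^2\eta^2}\Big\rceil,\qquad T=2s\ell,\qquad\text{so that }\ \chi\lambda\ell\ge2 .$$

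Consider the Markov chain that jumps from $i$ to $j<i$ with probability $\beta_{ij}$, and stops with the remaining probability. Let $\pi_k$ be the set of sites it visits when started at $k$, including $k$. Then $K_{kj}=\mathbb P(j\in\pi_k)$, and consecutive sites of $\pi_k$ differ by at most $s$.

For $k\ge j_0>\dots>j_d$, the Markov property gives
$$K_{kj_0}K_{j_0j_1}\cdots K_{j_{d-1}j_d}=\mathbb P(j_0,\dots,j_d\in\pi_k).$$
Expanding the recursion (4) therefore yields $(Kr)_k\ge\mathbb E\,Z(\pi_k)$, where
$$Z(\pi)=\sum_{d\ge0}(\chi\lambda)^d\sum_{\substack{j_0>\dots>j_d\text{ in }\pi\\ j_{i-1}-j_i\le T}}\rho_{j_d}.$$

Fix a realization $\pi$ and a site $j\in\pi$. Let $n_j$ be the number of sites of $\pi$ above $j$, and put $d=\lfloor n_j/\ell\rfloor$. Split the $d\ell$ sites immediately above $j$ into $d$ consecutive groups of size $\ell$. Choosing one site from each group gives a sequence ending at $j$ whose gaps are at most $2\ell s=T$. Hence the sequences ending at $j$ contribute at least $\rho_j(\chi\lambda\ell)^d\ge\rho_j2^d$ to $Z(\pi)$.

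Let $\omega_j=\sum_{i\in\pi,\,i>j}\rho_i$ and $\omega(\pi)=\sum_{i\in\pi}\rho_i$. Since $\rho\le1$, we have $\omega_j\le n_j$, and so $d\ge\tau/\ell-2$ for all $\tau\in[\omega_j,\omega_j+\rho_j]$. These intervals tile $[0,\omega(\pi)]$. Summing over $j$ gives
$$Z(\pi)\ge\frac14\int_0^{\omega(\pi)}2^{\tau/\ell}\,d\tau\ge\frac{\omega(\pi)}4\,2^{\omega(\pi)/(2\ell)}.$$

The right-hand side is convex and increasing in $\omega(\pi)$, and $\mathbb E\,\omega(\pi_k)=W_k$. By Lemma B.2, the average of the $W_k$ is at least $H/(2N)$. Jensen's inequality, applied over both the chain and $k$, gives
$$\Delta\ge\frac{\eta H}8\,2^{H/(4\ell N)}.$$
By Proposition B.3 and the inequality $2^\tau\ge\tau$,
$$\mathcal E_N\ge\frac{\eta^2}{768H}\,2^{H/(2\ell N)}\ge\frac{\eta^2}{1536\,\ell N}.\tag{8}$$
Both claims follow from $\ell\le9s/(\chi\eta)^2$. ∎

## Appendix C. Proof of the Accelerated Rate

Algorithm 2 gives weight zero to its first displacement. We lower all indices by one, so that $x_{-1}$ is the initial point and $x_0$ results from a step without inertia. For $1\le j<k$ the weights become
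$$\beta_{kj}=c_{k-j}P_{kj},\qquad P_{kj}=\prod_{l=j}^{k-1}\frac l{t_l},\qquad t_l=l+m,$$
and we set $P_{kk}=1$.

Let $S$ be the $N\times N$ matrix whose only nonzero entries are $S_{l+1,l}=l/t_l$. Then
$$Q:=\mathrm{Id}-B=(\mathrm{Id}-S)^\nu,\qquad K_{kj}=\frac{(\nu)_{k-j}}{(k-j)!}P_{kj}\quad(k\ge j).$$
We use the last formula also for $k>N$.

Put $p=\frac32-3\varepsilon=1+\nu-\varepsilon$. Note that $1\le p\le\frac32$ and $m\ge36$. Define
$$\sigma_k=\sum_jQ_{kj},\qquad h_k=\sum_{i\ge k}K_{ik},\qquad A_k=\prod_{l=1}^{k-1}\Big(1+\frac p{t_l}\Big),$$
$$b_k=A_{k+1}-A_k=\frac{pA_k}{t_k},\qquad\mu_k=\frac{A_k}{\sigma_k},\qquad d_k=\frac{b_k}{h_k}.$$
None of these sequences depends on $N$.

**Lemma C.1 (Weights).** For all $k\ge1$:

- (a) $b_kh_k\le2\mu_k/t_k$ and $b_k\le\mu_k/2$.
- (b) $\mu_{k+1}/\mu_k\le\big(\frac{t_k}{t_k-1}\big)^2\le t_k/k$.
- (c) $d_{k+1}\le(1-\varepsilon/t_k)\,d_k$ and $d_1\le1-\varepsilon$.
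- (d) $\sum_{i>k}K_{ij}\le P_{kj}h_k$ for $j\le k$.

*Proof.* Let $q_k$ be the coefficient of $z^{k-1}$ in $(1-z)^{-m-1}$. Then $P_{kj}=q_j/q_k$, so $q_k\sigma_k$ is the coefficient of $z^{k-1}$ in $(1-z)^{\nu-m-1}$. This gives
$$\sigma_k=\prod_{l=1}^{k-1}\Big(1-\frac\nu{t_l}\Big)\in\,]0,1].$$
Gauss's summation formula gives
$$h_k=\sum_{i\ge0}\frac{(\nu)_i(k)_i}{i!\,(k+m)_i}=\frac{\Gamma(k+m)\Gamma(m-\nu)}{\Gamma(k+m-\nu)\Gamma(m)}=\frac m{(m-\nu)\,\sigma_k}.$$
Claim (a) follows. For (b), we have $kt_k\le(t_k-1)^2$ and
$$\frac{\mu_{k+1}}{\mu_k}=1+\frac{p+\nu}{t_k-\nu}\le1+\frac2{t_k-1}.$$
For (c), we have $d_1\le b_1=p/(m+1)\le1-\varepsilon$ and
$$\frac{d_{k+1}}{d_k}=\Big(1+\frac{p-1}{t_k+1}\Big)\Big(1-\frac\nu{t_k}\Big)\le1-\frac{1+\nu-p}{t_k}.$$
Finally, $(\nu)_i/i!$ decreases in $i$, so $K_{ij}\le P_{kj}K_{ik}$ for $i>k\ge j$. This gives (d). ∎

For sequences of $N$ vectors, let $\langle u,v\rangle_\mu=\sum_{k=1}^N\mu_k\langle u_k,v_k\rangle$, with norm $\|\cdot\|_\mu$. Let $\dagger$ denote the corresponding adjoint. By Lemma C.1(b), the operator norm of $S$ is at most $\max_{k\le N}k/(t_k-1)<1$, so Lemma A.3 applies.

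**Lemma C.2 (A Hardy inequality).** Let $U_k=\sum_{j=1}^kP_{kj}\|u_j\|$. Then
$$\sum_{k=1}^N\frac{\mu_k}{t_k}\|u_k\|U_k\le\frac{\|u\|_\mu^2}{m-1/2}.$$

*Proof.* Put $\alpha_k=\sqrt{\mu_k}\|u_k\|$, $X_k=\sqrt{\mu_k}\,U_k/(t_k-1)$ and $X_0=0$. For $k\ge2$ we have $U_k=\|u_k\|+\frac{k-1}{t_{k-1}}U_{k-1}$. With Lemma C.1(b), this gives, for all $k\ge1$,
$$(k+m-1)X_k\le\alpha_k+(k-1)X_{k-1}.$$
Multiply by $X_k$, use $2X_kX_{k-1}\le X_k^2+X_{k-1}^2$, and sum over $k$. We obtain $(m-\frac12)\sum X_k^2\le\sum\alpha_kX_k$. Cauchy–Schwarz then yields $\sum\alpha_kX_k\le\sum\alpha_k^2/(m-\frac12)$. The sum in the statement is at most $\sum\alpha_kX_k$. ∎

### Proof of Theorem 4.1

Let $\gamma=\varepsilon/(4L)$, $f_k=\gamma(\Phi(x_k)-\Phi(x^\star))$ and $v_k=x_k-x_{k-1}$. Take $u_k$ and $g_k$ from Lemma A.1. On the indices $1,\dots,N$, formula (1) reads $Qv=-u$.

**Step 1: combining the one-step inequalities.** For $k<i\le N$ put $w_{ki}=\beta_{ik}\mu_i$, and put $w_{k,N+1}=0$. By Lemma C.1(b) and the monotonicity of $(c_i)$, the numbers $w_{ki}$ are nonincreasing in $i$, and $w_{k,k+1}\le\mu_k/2$.

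For each $k$, apply (3) at the following points:

- at $x=x_{k-1}$, with weight $\mu_k$;
- at $x=x_i$ for $k<i\le N$, with weight $w_{ki}-w_{k,i+1}$;
- at $x=x^\star$, with weight $b_k$.

These weights are nonnegative and sum to at most $2\mu_k$. Summation by parts gives
$$\mu_k(x_k-x_{k-1})+\sum_{i>k}(w_{ki}-w_{k,i+1})(x_k-x_i)=\mu_kv_k-\sum_{i>k}\beta_{ik}\mu_iv_i=\mu_k(Q^\dagger v)_k.$$
The same identity holds with $f$ in place of $x$. After summing over $k$, the function values therefore add up to
$$\sum_{i=1}^N\sigma_i\mu_i(f_i-f_{i-1})+\sum_{i=1}^Nb_if_i=A_{N+1}f_N-f_0 .$$
We obtain
$$A_{N+1}f_N-f_0\le\langle g,Q^\dagger v\rangle_\mu+\sum_{k=1}^Nb_k\langle g_k,x_k-x^\star\rangle+\frac\varepsilon2\|u\|_\mu^2.\tag{9}$$

**Step 2: the dissipative term.** By concavity, $\cos(\pi\nu)=\sin(2\pi\varepsilon)\ge5\varepsilon$ for $\varepsilon\in[0,1/6]$. Lemma A.3, $u=-Qv$ and $\|g-u\|_\mu\le\varepsilon\|u\|_\mu$ give
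$$\langle g,Q^\dagger v\rangle_\mu\le-\frac{\cos(\pi\nu)-\varepsilon}2\big(\|u\|_\mu^2+\|Q^\dagger v\|_\mu^2\big)\le-2\varepsilon\|u\|_\mu^2.\tag{10}$$

**Step 3: the terms involving $x^\star$.** Define $z_k=x_0-\sum_{j=1}^kh_ju_j$ and $Z_k=\|z_k-x^\star\|$. Since $v=-Ku$,
$$x_k-z_k=\sum_{j=1}^k\Big(\sum_{i>k}K_{ij}\Big)u_j.$$
Lemma C.1(d) gives $\|x_k-z_k\|\le h_kU_k$. By Lemmas C.1(a) and C.2, and since $m=6/\varepsilon$,
$$\sum_kb_k\langle g_k,x_k-z_k\rangle\le\frac{2(1+\varepsilon)}{m-1/2}\|u\|_\mu^2\le\frac\varepsilon2\|u\|_\mu^2.\tag{11}$$

Next, $b_ku_k=d_k(z_{k-1}-z_k)$, so
$$b_k\langle g_k,z_k-x^\star\rangle\le\frac{d_k}2\big(Z_{k-1}^2-Z_k^2\big)+\varepsilon b_k\|u_k\|Z_k.$$
Young's inequality and Lemma C.1(a) give
$$\varepsilon b_k\|u_k\|Z_k\le\frac{\varepsilon d_k}{2t_k}Z_k^2+\frac{\varepsilon t_kb_kh_k}2\|u_k\|^2\le\frac{\varepsilon d_k}{2t_k}Z_k^2+\varepsilon\mu_k\|u_k\|^2.$$
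By Lemma C.1(c), the terms in $Z$ at step $k$ total at most $\frac12(d_kZ_{k-1}^2-d_{k+1}Z_k^2)$. They telescope, and so
$$\sum_kb_k\langle g_k,z_k-x^\star\rangle\le\frac{1-\varepsilon}2Z_0^2+\varepsilon\|u\|_\mu^2.\tag{12}$$

**Step 4: conclusion.** Insert (10)–(12) into (9). The multiples of $\|u\|_\mu^2$ cancel, leaving
$$A_{N+1}f_N\le f_0+\frac{1-\varepsilon}2Z_0^2.$$
This also holds for $N=0$.

Put $R=\|x_{-1}-x^\star\|$. For the initial step, $u_0=x_{-1}-x_0$, and (3) gives
$$f_0\le\tfrac12\big(R^2-Z_0^2-\|u_0\|^2\big)+\varepsilon\|u_0\|Z_0+\tfrac\varepsilon4\|u_0\|^2\le\tfrac12R^2-\tfrac{1-\varepsilon}2Z_0^2.$$
Returning to the original indices, we have shown that for all $N\ge1$,
$$\Phi(x_N)-\Phi(x^\star)\le\frac{2LR^2}{\varepsilon A_N}.$$

Finally, $\log(1+p/t)\ge p/(t+p/2)\ge p\log\frac{t+2}{t+1}$ for $t>0$. Hence
$$A_N\ge\Big(\frac{N+m+1}{m+2}\Big)^p\ge\Big(\frac{\varepsilon N}7\Big)^p.$$
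Since $p\le3/2$ and $2\cdot7^{3/2}<38$, the theorem follows. ∎
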